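# What Is Tracking Worth? Sharp Rank Thresholds for Frozen Projectors on Stationary Gaussian Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank optimizers such as Ori keep moving a rank-$k$ projector to follow the principal gradient subspace. We determine how much rank the best possible tracker can save when the gradients share a Gaussian law, with arbitrary mean, covariance and dependence across steps. Our benchmark is a *frozen pair*: one left and one right subspace, chosen from the law and never updated.

For $d\times n$ gradients with $d\le n$, a frozen pair of total rank $(2+o(1))\,k\ln(d/k)$, as $d/k\to\infty$, has expected squared residual no larger than that of a fresh rank-$k$ SVD at every step. Its expected regret against every rank-$k$ tracker is therefore at most zero. If a factor $1+\varepsilon$ is allowed, rank $(2+o(1))\,k\ln(1/\varepsilon)$ suffices as $\varepsilon\to0$, in every dimension. For centered, delocalized laws, rank $4k$ suffices up to a lower-order additive error. The constants $2$ and $4$ are both optimal, even against a causal tracker under slow drift.

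## 1 Introduction

Gradient-subspace optimizers save memory by storing their state in a few principal directions of the gradient. GaLore [2] refreshes these directions with an occasional SVD. Luo et al. [1] measure an overlap of 0.55–0.75 between principal subspaces ten steps apart and conclude that the subspace drifts. Their optimizer, Ori, follows the drift with warm-started streaming PCA, and they assess it by its dynamic regret in squared residual.

One could try to improve Ori through more frequent updates or a better PCA routine. On a given gradient stream, all such changes have the same ceiling: an exact SVD of the current gradient at every step. Overlap measurements do not reveal how high this ceiling is, because singular subspaces move even when the law of the gradient stays fixed. We therefore ask:

> *How much extra rank does a projector that never moves need in order to match every rank-$k$ tracker?*

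The answer depends on letting the frozen projector keep both left and right directions. It also requires an exact comparison, since losing a constant factor in the residual produces linear regret. **We prove the following.**

- **A threshold at $2k\ln(d/k)$.** For every Gaussian law, a frozen pair of this total rank, to leading order, matches the per-step SVD. The result extends, with an additive error, to sums of independent bounded matrices such as minibatch gradients (Theorem 1).
- **A threshold at $4k$.** For centered Gaussian laws whose covariance is delocalized, $2k$ left and $2k$ right directions suffice up to a lower-order error (Theorem 2).
- **Matching examples.** Neither constant can be lowered, even if the tracker merely reuses the previous step's SVD (Theorem 3).

Theorems 1 and 2 are lower bounds on the residual of every possible improvement of Ori's tracker on such streams. They make no claim about training loss.

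## 2 Background and Related Work

**The Setting: Subspace Tracking.** Regret bounds for online PCA usually compare a learner with a subspace of the same rank. Buzaglo et al. [3] obtain nearly optimal static regret in linear memory, and Luo et al. [1] consider a drifting comparator. We use the latter notion of regret, but not their theorem. Thomas [4] gives experimental evidence that much of the observed rotation is sampling noise. We quantify what following such stationary fluctuations can gain.

**The Structure: Rows Plus Columns.** By an argument of Flanders [5], a real linear space of matrices of rank at most $k$ is captured exactly by $k$ left and $k$ right directions. Such two-sided projections also underlie dynamical low-rank approximation [6]. The closest analytic results are the noncommutative Khintchine inequalities of Pisier and Ricard [7] and Cadilhac [8]. They split a random series into row and column parts, up to constant factors in various norms and quasi-norms. They do not give a residual comparison with factor one, or the rank that it requires. Our diagonal example uses the familiar gap between linear and best $k$-term approximation of a Gaussian vector.

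**The Tools: Concentration and Freeness.** Theorem 1 uses the intrinsic-dimension method of Minsker and Tropp [9]. Theorem 2 uses the comparison between Gaussian and free matrices due to Bandeira, Boedihardjo and van Handel [10]. It also uses Voiculescu's dual-system commutator, which Mai, Speicher and Yin [11] apply to exact kernels of free matrices. Lemma 6 turns that commutator into a residual inequality with constant one.

## 3 Frozen Projectors

### 3.1 Formalizing the Comparison

Let $G$ be a random real $d\times n$ matrix, with $1\le k\le d\le n$. A *pair* $\pi=(U,V)$ consists of deterministic orthogonal projectors on $\mathbb R^d$ and $\mathbb R^n$. Its size and residual are
$$|\pi|=\operatorname{rank}U+\operatorname{rank}V,\qquad G^\pi=(I-U)G(I-V).$$
The retained part $G-G^\pi$ is linear in $G$ and has rank at most $|\pi|$. On a square layer, it takes no more coordinates than a one-sided projection of rank $|\pi|$.

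Write $s_1\ge s_2\ge\cdots$ for singular values, and put
$$F_r(G)=\min_{|\pi|\le r}\mathbb E\|G^\pi\|_F^2,\qquad \tau_k(G)=\mathbb E\sum_{i>k}s_i(G)^2.$$
Suppose $G_1,\dots,G_S$ each have the law of $G$. Let $P_1,\dots,P_S$ be rank-$k$ projectors, possibly depending on the whole stream. By Eckart–Young, the best pair of size at most $r$ satisfies
$$\mathbb E\sum_{t=1}^S\Big(\|G_t^\pi\|_F^2-\|(I-P_t)G_t\|_F^2\Big)\le S\big(F_r(G)-\tau_k(G)\big).\tag{1}$$
The left side is the expected dynamic regret of the frozen pair, with no limit on the comparator's drift.

### 3.2 Gradient Models

Gaussian laws arise, for example, in the steady state of momentum SGD on a quadratic with additive Gaussian noise. We also consider the class $\mathcal C(b)$ of finite sums $G=M+\sum_iA_i$. Here $M$ is deterministic, and the $A_i$ are independent and centered with operator norm $\|A_i\|\le b$. An average of $B$ independent gradients of operator norm at most one lies in $\mathcal C(2/B)$.

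We use two variance parameters:
$$\sigma(G)^2=\max\{\|\mathbb EGG^\top\|,\|\mathbb EG^\top G\|\},\qquad v(G)^2=\sup_{\|T\|_F=1}\operatorname{Var}\langle G,T\rangle.$$
The first is the most energy that one frozen direction can capture. Indeed, $\|G\|_F^2-\|G^\pi\|_F^2\le\|UG\|_F^2+\|GV\|_F^2$, so
$$F_r(G)\ge\mathbb E\|G\|_F^2-r\sigma(G)^2.\tag{2}$$
We call a law *delocalized* if $v\ln^2(d+n)\ll\sigma$. A square matrix with i.i.d. centered Gaussian entries has $v/\sigma=d^{-1/2}$.

## 4 Rank Threshold Analysis

Throughout, $C$ and $c$ denote positive universal constants. All proofs are in Appendix A.

**Theorem 1 (Arbitrary covariance).** *Let $\varepsilon\in[0,1]$ and $L=1+\ln\min\{1/\varepsilon,d/k\}$, with $1/0=\infty$. Suppose $r\ge k(2L+CL^{3/4})$. If $G$ is Gaussian, with any mean and covariance, then*
$$F_r(G)\le(1+\varepsilon)\,\tau_k(G).$$
*If $G\in\mathcal C(b)$, the same bound holds with an additional term $Ckb^2L^3$.*

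For Gaussian gradients and $\varepsilon=0$, the regret in (1) is at most zero. For the minibatches of Section 3.2, it is $O(kL^3/B^2)$ per step.

Theorem 1 also limits moment transfer, which [1] proposes to develop further. Suppose the $G_t$ are independent Gaussian matrices whose laws drift arbitrarily. The full momentum at a given time is then Gaussian, while a rank-$k$ optimizer holds a rank-$k$ approximation to it under any transfer rule. By linearity, accumulating gradients in one frozen pair of size $r$ is at least as accurate in mean square, taking $\varepsilon=0$. This pair depends on the chosen time.

For delocalized noise, the logarithm disappears. We allow a few dominant directions to be removed first.

**Theorem 2 (Delocalized covariance).** *Let $G$ be Gaussian and $m=d+n$. Suppose a pair of size $j\ge0$ leaves a nonzero centered residual $Y$ whose parameters $\sigma=\sigma(Y)$ and $v=v(Y)$ satisfy $v\ln^2m\le c\sigma$. Then*
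$$F_{j+4k}(G)\le\tau_k(G)+Ck\sigma^2\left(\frac{v\ln^2m}{\sigma}\right)^{2/5}.$$
*At most $2k$ further directions are used on each side.*

As $v\ln^2m/\sigma\to0$, the error is $o(k\sigma^2)$ uniformly in $k$. The theorem therefore remains informative at very low ranks.

## 5 Examples

### 5.1 Main Examples: Both Constants Are Optimal

Given a centered Gaussian law, consider the stationary stream
$$G_t=\varrho\,G_{t-1}+\sqrt{1-\varrho^2}\,G'_t,\tag{3}$$
where the $G_t'$ are independent draws from that law. The *lagged tracker* projects $G_t$ onto the top $k$ left singular vectors of $G_{t-1}$.

**Theorem 3 (Sharpness).** *For each $\gamma\in(0,1)$ there are $\varrho_0<1$ and $K$ such that the following hold for all $\varrho\in[\varrho_0,1)$.*

*(a) If $L\ge K$, there is a centered Gaussian law for which every pair of size at most $(2-\gamma)kL$ has expected squared residual greater than $1+\varepsilon$ times that of the lagged tracker.*

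*(b) Let $n=d\ge Kk$, with i.i.d. $N(0,1/d)$ entries, so that $\sigma=1$ and $v=d^{-1/2}$. Every pair of size at most $(4-\gamma)k$ has expected squared residual exceeding that of the lagged tracker by at least $\gamma k/2$.*

In both examples $s_k>s_{k+1}$ almost surely. Hence the expected overlap $\operatorname{tr}(P_tP_{t+1})/k$ of consecutive principal subspaces tends to one as $\varrho\to1$.

### 5.2 Ablation of the Assumptions

**Both sides are needed.** Let $k=2j$ and
$$G=\begin{pmatrix}0&Y^\top\\X&0\end{pmatrix},$$
where $X,Y$ are independent standard Gaussian $(d-j)\times j$ matrices. A pair of size $k$ has zero residual. A one-sided frozen projector of rank $r$ leaves at least $j(d-j-r)$ of the total energy $2j(d-j)$. Under (3), with $j$ fixed and $d\to\infty$, the overlap at lag $\Delta$ tends to $(1+\varrho^{2\Delta})/2$. The overlap values reported in [1] are thus compatible with a lossless frozen pair.

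**Stationarity alone is insufficient.** If $G=xy^\top$ for independent standard Gaussian $x,y\in\mathbb R^d$, then $\tau_1=0$. However, (2) gives $F_r\ge d(d-r)$.

**Bounded sums need an additive term.** Take $G=b\sum_{i\le k}x_iy_i^\top$ with independent uniform unit vectors in $\mathbb R^d$. Then $\tau_k=0$ and $F_r\ge kb^2(1-r/d)$.

**The constant 4 needs centering.** Let $G=I/2+W$, where $W$ is a GOE matrix with limiting spectrum $[-2,2]$. Then $\sigma^2\to5/4$. For $k=o(d)$, the SVD captures at least $(25/4-o(1))k$, so (2) forces $r\ge(5-o(1))k$.

## 6 Conclusion

On stationary Gaussian gradients, perfect tracking saves at most a factor of about $2\ln(d/k)$ in rank over a frozen pair. On centered, delocalized gradients it saves at most a factor of $4$, up to a lower-order error. Both factors are attained asymptotically. A larger saving in residual must come from a changing or non-Gaussian law, or from the difficulty of finding the frozen pair. Appendix B lists the limitations.

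## A Proofs

Write
$$\operatorname{head}_k(A)=\sum_{i\le k}s_i(A)^2,\qquad \operatorname{tail}_k(A)=\sum_{i>k}s_i(A)^2,\qquad h_k(G)^2=\mathbb E\operatorname{head}_k(G).$$
Both $h_k$ and $\sigma$ satisfy the triangle inequality. Passing from $G$ to $G^\pi$ increases neither $\sigma$ nor any singular value. If $\operatorname{rank}Z\le j$, then $|\langle A,Z\rangle|\le\operatorname{head}_j(A)^{1/2}\|Z\|_F$. We denote the Hermitian dilation by
$$\hat A=\begin{pmatrix}0&A\\A^*&0\end{pmatrix}.$$

### A.1 Two preliminary estimates

The first estimate loses constant factors and serves only as a starting point. As in Flanders' argument, it takes the singular subspaces of one generic sample.

**Lemma 4 (Coarse pair).** *There is a universal integer $C_0$ such that $F_{C_0k}(G)\le C_0(\tau_k(G)+kb^2)$ for all $G\in\mathcal C(b)$ with $b>0$.*

*Proof.* Put $\tau=\tau_k(G)$ and $w^2=\tau/k+64b^2$. From four independent copies of $G$, form
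$$Z=G_1-G_2+\mathrm i(G_3-G_4).$$
Then $Z=\sum_jB_j$, where the $B_j$ are independent, $\|B_j\|\le w/2$, and $\mathrm iB_j$ has the law of $B_j$.

Subtracting the four rank-$k$ approximations shows that $\mathbb E\operatorname{tail}_{4k}(Z)\le4\tau$. Hence
$$D_w:=\sum_i\frac{s_i(Z)^2}{s_i(Z)^2+w^2}\quad\text{satisfies}\quad \mathbb ED_w\le4k+4\tau/w^2\le8k.$$
Write $(\hat Z^2+w^2)^{-1}=\operatorname{diag}(K_1,K_2)$ and $q(Z;B)=\operatorname{tr}(K_1BK_2B^*)$. Let $Z_j=Z-B_j$, $R_j=(\hat Z_j-\mathrm iw)^{-1}$ and $q_j=q(Z_j;B_j)$. The spectrum of $\hat Z$ is symmetric, so the Neumann series gives
$$2D_w=\operatorname{tr}\hat Z(\hat Z-\mathrm iw)^{-1}=\sum_j\sum_{p\ge1}(-1)^{p-1}\operatorname{tr}(\hat B_jR_j)^p.$$

Terms with odd $p$ have mean zero. With $K_1,K_2$ evaluated at $Z_j$, block multiplication gives
$$\operatorname{tr}(\hat B_jR_j)^2=\operatorname{tr}(B_jZ_j^*K_1)^2+\operatorname{tr}(B_j^*Z_jK_2)^2-2w^2q_j.$$
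The first two terms change sign under $B_j\mapsto\mathrm iB_j$, so they also have mean zero.

For $p\ge4$, isolate two factors $R_j\hat B_jR_j$ in the trace. Each has squared Frobenius norm $2q_j$, and therefore
$$|\operatorname{tr}(\hat B_jR_j)^p|\le(w/2)^2\,2^{4-p}\cdot2q_j.$$
These bounds sum to $\frac23w^2q_j$ over even $p\ge4$. It follows that $w^2\sum_j\mathbb Eq_j\le\frac32\mathbb ED_w\le12k$.

For every vector $x$, we have $\|(\hat Z_j-\mathrm iw)x\|\le\frac32\|(\hat Z-\mathrm iw)x\|$. Thus $K_1,K_2$ at $Z$ are at most $\frac94$ times their values at $Z_j$ in the semidefinite order. For an independent copy $Z'=\sum_jB_j'$,
$$\mathbb Eq(Z;Z')=\sum_j\mathbb Eq(Z;B_j')\le\tfrac{81}{16}\sum_j\mathbb Eq_j\le64k/w^2.$$

Let $U,V$ project onto the left and right singular vectors of $Z$ with singular value above $w$. Each has rank at most $2D_w$. Moreover, $I-U\preceq2w^2K_1$ and $I-V\preceq2w^2K_2$, so $\mathbb E\|(I-U)Z'(I-V)\|_F^2\le256kw^2$.

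Enlarge each range by its complex conjugate. This gives a real pair $\pi$, depending on $Z$, with $\mathbb E|\pi|\le64k$. For fixed $\pi$, put
$$e(\pi)=\mathbb E\|(G-M)^\pi\|_F^2=\tfrac14\mathbb E\|(Z')^\pi\|_F^2.$$
Then $\mathbb Ee(\pi)\le64kw^2$. By Markov's inequality, some realization has $|\pi|\le192k$ and $e(\pi)\le192kw^2$.

Finally, the triangle inequality gives $\operatorname{tail}_k(M^\pi)\le2\tau+2e(\pi)$. Adding the top $k$ left singular vectors of $M^\pi$ leaves residual energy at most $2\tau+3e(\pi)$. ∎

**Lemma 5 (Head bound).** *Let $Y\in\mathcal C(b)$ with $b>0$, $\sigma(Y)^2\le\delta$ and $\mathbb E\|Y\|_F^2\le F$. For every $\ell\ge1$,*
$$h_k(Y)\le\sqrt{k\delta}\,(\sqrt{2\ell}+1)+2\sqrt k\,b\ell+3e^{-\ell/2}\sqrt F.$$

*Proof.* The mean contributes at most $\sqrt{k\delta}$. Put $Z=Y-\mathbb EY$ and $\delta'=\delta+b^2$. The matrix Bernstein moment bound [9, Lemmas 3.5.1 and 6.6.2] states that
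$$\mathbb E\operatorname{tr}e^{\theta\hat Z}\le\operatorname{tr}e^{g\,\mathbb E\hat Z^2},\qquad g=\frac{\theta^2/2}{1-\theta b/3},\qquad0<\theta<3/b.$$
Subtract $d+n$ from both sides and use $e^{gx}-1\le(x/\delta')e^{g\delta'}$ on $[0,\delta']$. This gives
$$\mathbb E\sum_i\big(\cosh(\theta s_i(Z))-1\big)\le(F/\delta')e^{g\delta'}.$$
The function $x\mapsto\cosh(\theta\sqrt x)$ is convex. Jensen's inequality therefore yields
$$\theta h_k(Z)/\sqrt k\le g\delta'+\ell',\qquad \ell'=\ln\big(2+2F/(k\delta')\big).$$
Choosing $1/\theta=b/3+\sqrt{\delta'/(2\ell')}$ gives $h_k(Z)/\sqrt k\le\sqrt{2\delta'\ell'}+b\ell'/3$.

With $x=2e^{-\ell}F/(k\delta')$, we have $\ell'\le\ell+\ln(1+x)\le\ell+\min\{x,\sqrt x\}$. Hence
$$h_k(Z)/\sqrt k\le\sqrt{2\delta\ell}+2b\ell+(\sqrt2+\tfrac13)\sqrt{\delta'x},$$
which proves the claim. ∎

### A.2 Proof of Theorem 1

It suffices to treat $\mathcal C(b)$ with $b>0$. Indeed, write a Gaussian matrix as $M+\sum_ig_iA_i$, and replace each $g_i$ by a normalized sum of $N$ independent signs. This preserves the first two moments, and hence $F_r$. As $N\to\infty$, we have $b\to0$, and $\tau_k$ converges by the central limit theorem and bounded fourth moments.

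We use only that $e^{-L}\le\max\{\varepsilon,k/d\}$. After enlarging $C$, we may therefore assume that $L$ exceeds a large constant. Put $\tau=\tau_k(G)$ and
$$r_0=C_0k,\qquad r_1=r_0+\lceil kL^{2/3}\rceil,\qquad r=r_1+\lceil k(2L+C_2L^{3/4})\rceil,$$
where $C_2$ is chosen at the end. No earlier constant depends on it.

**The construction.** Start from an optimal pair of size at most $r_0$, with residual $Y_{r_0}$. Given $Y_j$, put $\delta_j=\sigma(Y_j)^2$ and $f_j=\mathbb E\|Y_j\|_F^2$. If $\delta_j=0$, we are done. Otherwise add a left or right eigenvector attaining $\delta_j$, and call the new residual $Y_{j+1}$. Then
$$f_{j+1}=f_j-\delta_j,\qquad \delta_{j+1}\le\delta_j.$$
Let $\pi$ be the final pair, and write $Y=Y_r$, $F=f_r$, $\delta=\delta_r$ and $D=f_{r_0}-F$.

**Removing the error terms.** Put $\Delta=kb^2L^2+e^{-\sqrt L}\varepsilon F$. Since $F\le d\delta$, we have $e^{-L}F\le\varepsilon F+k\delta$. Lemma 5 with $\ell=L+\sqrt L$ gives
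$$h_k(Y)\le\sqrt{k\delta}\,(\sqrt{2L}+5)+7\sqrt\Delta.$$
If $k\delta\le\Delta$, then
$$F=\tau_k(Y)+h_k(Y)^2\le\tau+CL\Delta\le\tau+Ckb^2L^3+\varepsilon F/2.$$
This proves the theorem, because $(1-\varepsilon/2)^{-1}\le1+\varepsilon$. Otherwise,
$$bL\le\sqrt\delta,\qquad h_k(Y)\le\sqrt{k\delta}\,(\sqrt{2L}+12).\tag{4}$$
We show that (4) implies $F\le\tau$.

**When the greedy steps gain much.** Let $X=G-Y\in\mathcal C(2b)$. Then $X^\pi=0$ and $\langle X,Y\rangle=0$. For any $Z$ of rank at most $j$, the matrix $Z^\pi=(Z-X)^\pi$ also has rank at most $j$. Consequently,
$$|\langle Y,Z\rangle|=|\langle Y,Z^\pi\rangle|\le\operatorname{head}_j(Y)^{1/2}\|X-Z\|_F.\tag{5}$$
Apply this with $j=k$ in the identity $\|G-Z\|_F^2=\|Y\|_F^2+\|X-Z\|_F^2-2\langle Y,Z\rangle$. Minimizing over $Z$ and taking expectations gives
$$\tau\ge F+\tfrac12\tau_k(X)-2h_k(Y)^2.\tag{6}$$

Next, let $\pi'$ be the pair that Lemma 4 supplies for $X$. Optimality of the starting pair gives
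$$f_{r_0}\le\mathbb E\|G^{\pi'}\|_F^2\le F+2\,\mathbb E\langle Y,X^{\pi'}\rangle+\mathbb E\|X^{\pi'}\|_F^2.$$
Apply (5) to $Z=X-X^{\pi'}$, whose rank is at most $r_0$. We obtain
$$D\le h_{r_0}(Y)^2+2\,\mathbb E\|X^{\pi'}\|_F^2\le C_0h_k(Y)^2+2C_0\big(\tau_k(X)+4kb^2\big).$$
Together with (4) and (6), this gives $\tau\ge F+D/(4C_0)-CkL\delta$. We are therefore done unless
$$D\le C_1kL\delta\tag{7}$$
for a universal constant $C_1$.

**When the greedy steps gain little.** By (7) and monotonicity,
$$\delta_{r_1}\le D/(r_1-r_0)\le C_1L^{1/3}\delta.$$
The matrix $W=Y_{r_1}-Y$ lies in $\mathcal C(2b)$. It satisfies $\sigma(W)^2\le4\delta_{r_1}$ and $\mathbb E\|W\|_F^2=f_{r_1}-F\le C_1kL\delta$. Lemma 5 with $\ell=\ln L$, together with (4), gives $h_k(W)\le CL^{1/4}\sqrt{k\delta}$. Hence
$$h_k(Y_{r_1})^2\le\big(h_k(Y)+h_k(W)\big)^2\le k\delta\,(2L+C_2L^{3/4})$$
for a suitable $C_2$. Every greedy step removes at least $\delta$, so
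$$\tau\ge\tau_k(Y_{r_1})=f_{r_1}-h_k(Y_{r_1})^2\ge F+(r-r_1)\delta-h_k(Y_{r_1})^2\ge F.\qquad∎$$

### A.3 Proof of Theorem 2

Write $Y=\sum_ig_iA_i$ with independent standard Gaussian $g_i$, and scale so that $\sigma=1$. We first prove an exact inequality for the free version of $Y$ and then transfer it.

**The free model.** Let $\mathcal F$ be the Hilbert space whose orthonormal basis consists of all words in the indices $i$, with empty word $\Omega$. Let $\mathsf l_i$ prepend the letter $i$, and let $\mathsf r_i$ append it. Put
$$\mathcal X=\sum_i\hat A_i\otimes(\mathsf l_i+\mathsf l_i^*),\qquad Jx=x\otimes\Omega\quad(x\in\mathbb R^m).$$
The operators $\mathsf l_i+\mathsf l_i^*$ form the standard free semicircular family, for which the vector state at $\Omega$ is a trace. Since $\mathsf l_i^*\mathsf l_j=\delta_{ij}I$, we have $\|\mathcal X\|\le2$.

Define the spectral measure and its counting function by
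$$\nu(B)=\operatorname{tr}J^*\mathbf 1_B(\mathcal X)J,\qquad N(s)=\tfrac12\nu\{|x|>s\}.$$
Then $\nu$ has mass $m$ and $\int x^2d\nu=2\,\mathbb E\|Y\|_F^2$. Writing $\mathsf r_i$ also for $I\otimes\mathsf r_i$, a check on words gives
$$\mathcal X\mathsf r_i-\mathsf r_i\mathcal X=J\hat A_iJ^*,\qquad \mathsf r_i^*J=0,\qquad\sum_i\mathsf r_i\mathsf r_i^*\preceq I.\tag{8}$$
The first identity and its adjoint show that $\mathsf r_i+\mathsf r_i^*$ commutes with $\mathcal X$.

**Lemma 6 (Exact free inequality).** *Let $H=\int_0^\infty2s\min\{k,N(s)\}\,ds$. Some pair $\pi$ with at most $2k$ directions on each side satisfies $\mathbb E\|Y^\pi\|_F^2\le\mathbb E\|Y\|_F^2-H$.*

*Proof.* Let $\Pi$ be a spectral projection of $\mathcal X$. Put $E=\mathcal X\Pi$ and $\omega=J^*\Pi J$. By (8),
$$\omega\hat A_i\omega=J^*E\mathsf r_i\Pi J-J^*\Pi\mathsf r_iEJ.\tag{9}$$
Commuting $\mathsf r_i+\mathsf r_i^*$ to either end gives
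$$J^*\Pi(\mathsf r_i+\mathsf r_i^*)EJ=J^*\mathsf r_i^*EJ=J^*E\mathsf r_iJ.$$
Substituting the average of the last two expressions into (9) yields
$$\omega\hat A_i\omega=T_i+T_i^*,\qquad T_i=J^*(\Pi-\tfrac12I)\,\mathsf r_i^*EJ.$$
Because $\|\Pi-\frac12I\|=\frac12$, we conclude that
$$\sum_i\|\omega\hat A_i\omega\|_F^2\le\sum_i\|\mathsf r_i^*EJ\|_F^2\le\|EJ\|_F^2.\tag{10}$$

We next check that $\nu$ has no atom at any $\lambda\ne0$. If $\Pi$ is the eigenprojection at $\lambda$, the right side of (9) vanishes. Thus $Q\hat A_iQ=0$, where $Q$ projects onto the range of $\omega$. For $x\in\ker\omega$, we have $\Pi(x\otimes\Omega)=0$. Polynomials in the $\mathsf r_i+\mathsf r_i^*$ commute with $\Pi$ and generate every word from $\Omega$, so $\Pi$ annihilates $x\otimes\mathcal F$. Hence $\Pi=\Pi(Q\otimes I)$, and $\lambda\Pi=\Pi\mathcal X\Pi=0$.

Let $s_*$ be the least $s\ge0$ with $N(s)\le k$. By the preceding paragraph, either $s_*=0$ or $N(s_*)=k$. In both cases,
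$$H=\tfrac12\int_{|x|>s_*}x^2\,d\nu.$$
Take $\Pi=\mathbf 1_{[-s_*,s_*]}(\mathcal X)$. Since $\mathcal X^2$ is block diagonal, $\omega=\operatorname{diag}(\omega_1,\omega_2)$ with $0\preceq\omega_1,\omega_2\preceq I$. By the trace property, the two blocks of $\mathcal X^2$ have the same spectral measure away from zero. Therefore
$$\operatorname{tr}(I-\omega_1)=\operatorname{tr}(I-\omega_2)=N(s_*)\le k.$$

Put $U=I-\omega_1^2$ and $V=I-\omega_2^2$. Each lies between $0$ and $I$ and has trace at most $2k$. Inequality (10) now reads
$$\sum_i\operatorname{tr}\big(A_i^\top(I-U)A_i(I-V)\big)\le\mathbb E\|Y\|_F^2-H.$$
The left side is affine in each of $U,V$ separately. We may therefore replace them, one at a time, by extreme points of $\{0\preceq T\preceq I,\ \operatorname{tr}T\le2k\}$ without increasing it. These extreme points are projectors of rank at most $2k$. ∎

**Lemma 7 (Transfer).** *Under the hypotheses of Theorem 2, with $\sigma=1$ and $\eta=(v\ln^2m)^{2/5}$, we have $h_k(Y)^2\le H+C\eta k$.*

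*Proof.* Since $1=\sigma^2\le mv^2$, we have $\eta\ge cm^{-1/5}$. Taking the constant in Theorem 2 small ensures that $\eta\le1$ and that $m$ is large.

Let $\mu$ be the expected eigenvalue counting measure of $\hat Y$. We use the resolvent moment comparison [10, Theorem 6.1], applied to $\hat Y$. For every integer $p\ge1$ and $\operatorname{Im}z>0$, it gives
$$\left|\Big(\frac1m\int\frac{d\mu(x)}{|z-x|^{2p}}\Big)^{\frac1{2p}}-\Big(\frac1m\int\frac{d\nu(x)}{|z-x|^{2p}}\Big)^{\frac1{2p}}\right|\le\frac{Cp^3v^2\sigma^2}{(\operatorname{Im}z)^5}.$$
Take $p=\lceil10\ln m\rceil$, $\operatorname{Im}z=\eta$ and $K(x)=(1+x^2/\eta^2)^{-p}$. Since $v^2=\eta^5/\ln^4m$, we have pointwise
$$(\mu*K/m)^{1/(2p)}\le(\nu*K/m)^{1/(2p)}+\xi,\qquad\xi\le C\eta/p.$$
The inequality $a+\xi\le(1+2\xi)\max\{a,\frac12\}$ then gives
$$\mu*K\le(1+C\eta)(\nu*K+m4^{-p}).\tag{11}$$

We have $\int K\ge2\eta/(e\sqrt p)$ and $\int_{|x|>\eta}K\le4\eta2^{-p}$. The probability density proportional to $K$ therefore has mass at most $Cm^{-6}$ outside $[-\eta,\eta]$. Integrate (11) over $s+\eta<|y|\le m+\eta$ and divide by $\int K$. For every $s\ge0$, this gives
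$$\mu\{s+2\eta<|x|\le m\}\le(1+C\eta)\,\nu\{|x|>s\}+Cm^{-5}.$$

Wick's formula and Cauchy–Schwarz give $\int x^4d\mu\le3\operatorname{tr}(\sum_i\hat A_i^2)^2\le3m$. Thus $N_Y(s)=\frac12\mu\{|x|>s\}$ satisfies
$$N_Y(s)\le3m/s^4,\qquad N_Y(s+2\eta)\le(1+C\eta)N(s)+Cm^{-3}.$$
By concavity of $x\mapsto\min\{k,x\}$,
$$h_k(Y)^2\le\int_0^\infty2s\min\{k,N_Y(s)\}\,ds.$$
Split this integral at $2\eta$ and $m$. Since $N(s)=0$ for $s\ge2$, and hence $H\le4k$, the result is at most $H+C\eta k+C/m$. Finally, $1/m\le C\eta$. ∎

Lemmas 6 and 7 give a pair $\pi$ with
$$\mathbb E\|Y^\pi\|_F^2\le\tau_k(Y)+C\eta k\le\tau_k(G)+C\eta k.$$
Combine $\pi$ with the initial pair by summing their ranges on each side. The resulting residual of $G$ is a further compression of $Y^\pi$, which proves Theorem 2. ∎

### A.4 Proof of Theorem 3

The innovation in (3) is centered and independent of the past. The lagged tracker therefore captures expected energy at least $\varrho^2h_k(G)^2$.

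**(a)** Let $N=\lfloor k\min\{1/\varepsilon,d/k\}\rfloor$. Let $G$ have independent standard Gaussian entries in its first $N$ diagonal positions and zeros elsewhere. Then $\sigma=1$, the total energy is $N$, and $\varepsilon N\le k$.

The expected maximum of $j$ independent squared standard Gaussians is $(2+o(1))\ln j$. Taking the largest entry in each of $k$ disjoint groups of size $\lfloor N/k\rfloor$ gives
$$h_k(G)^2\ge(2-o(1))kL$$
as $L\to\infty$, uniformly in $k$. If a pair of size $r$ is within a factor $1+\varepsilon$ of the tracker, then (2) implies
$$N-r\le(1+\varepsilon)\big(N-\varrho^2h_k(G)^2\big)\le N+k-\varrho^2h_k(G)^2.$$
Hence $r\ge\varrho^2h_k(G)^2-k>(2-\gamma)kL$ for suitable $\varrho_0$ and $K$.

**(b)** By the Marchenko–Pastur law, a positive fraction of the squared singular values exceeds $4-\gamma/8$ with probability tending to one. For large $K$, it follows that $h_k(G)^2\ge(4-\gamma/4)k$. For $\varrho$ close to one, the tracker then captures at least $(4-\gamma/2)k$. By (2), the pair captures at most $(4-\gamma)k$. ∎

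## B Limitations

**Residual and training loss.** We compare projectors on the same gradient stream, as the regret analysis in [1] does. Changing the optimizer also changes the stream, and our theorems do not address that feedback.

**Existence and constants.** The frozen pairs depend on the mean and covariance of the gradient. We do not bound the cost of learning them. The lower-order constants are not optimized, and we have not tested the assumptions on LLM gradients.

**General means.** Theorem 2 handles a mean by removing it with $j$ initial directions. For delocalized noise with an arbitrary mean, Section 5.2 shows that the threshold is at least $5k$ asymptotically. We do not know whether $5k$ suffices.
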